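\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}
\SetAlgorithmName{Mechanism}{Mechanism}{List of Mechanisms}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\thr}{\tau_{\alpha,\beta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Truthful Generalized Linear Models in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

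\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Qiu, Liu and Wang on estimating a Generalized Linear Model (GLM) from strategic agents who value their privacy. For linear, logistic and Poisson regression with $n$ agents and sub-Gaussian covariates, the theorem provides a mechanism with (1) $o(1)$-joint differential privacy, (2) an $o(1/n)$-approximate equilibrium in which almost all agents are truthful, (3) error $o(1)$, (4) non-negative utility for almost all agents, and (5) total payment $o(1)$. The original argument analyzes a closed-form estimator with random matrix estimates. We use one pass of projected gradient steps instead, and derive all five properties from two elementary lemmas. Some change of mechanism is necessary, because the closed-form estimator is inconsistent for logistic regression. Our rates match or improve the stated ones, and privacy holds on every dataset. The same two lemmas also give the heavy-tailed part of the theorem.
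\end{abstract}

\section{Introduction}

An analyst who fits a GLM to medical or survey data usually cannot verify the responses, and people who fear for their privacy may lie. The analyst must therefore protect the reports, pay enough to make honesty worthwhile, and still estimate the parameter well on a small budget.

The main theorem of Qiu, Liu and Wang~\cite{QLW} says that one mechanism can do all of this. It is stated in five parts, Theorems~1--5 of~\cite{QLW}, and specialized to three models in their Corollaries~1--3. Their Theorems~6--10 and Corollary~4 are the counterpart for heavy-tailed linear regression.\footnote{Numbering, and all comments on~\cite{QLW}, refer to the arXiv version.} The proofs use seventeen lemmas, among them singular value and covariance estimates for random matrices, and treat the two settings separately. Our contributions are as follows.

\begin{itemize}
\item In the first part we prove the five guarantees from two short lemmas about one recursion. The first says that changing a record barely moves the last iterate. The second is a scalar recurrence for the mean squared error. No empirical covariance matrix is formed, inverted or estimated. For sub-Gaussian GLMs in fixed dimension the squared error is $\tO(1/n+\alpha^2+1/(n\eps)^2)$, where $\alpha$ is the fraction of agents who may lie and $\eps$ is the privacy level.
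\item In the second part we obtain the heavy-tailed results by changing two thresholds. In fixed dimension this also covers nonlinear links, which~\cite{QLW} left for future work.
\end{itemize}

What we prove is that a one-round mechanism with Brier score payments achieves the stated guarantees, under the same hypotheses and for the same choices of $\eps$, $\alpha$ and payment scale. It is not Mechanism~1 of~\cite{QLW}, for which the accuracy claim is false (Example~\ref{ex:counter}). Our estimator is an explicit recursion costing $O(nd)$ operations in dimension $d$, in place of a least squares formula. Complete proofs are in the Appendix.

\section{Related work}

The study of buying data from privacy-sensitive agents began with~\cite{GR}. Peer prediction~\cite{MRZ} was brought to it in~\cite{GLRS}, and Cummings, Ioannidis and Ligett~\cite{CIL} treated linear regression with bounded data. The threshold strategies, the two groups and the Brier payments used here follow~\cite{CIL,QLW}, as does the way the incentive properties are deduced from an error bound. It was already suggested in~\cite{CIL} that other private estimators could improve accuracy. Later, Zhu et al.~\cite{Zhu} treated sparse linear regression by perturbing sufficient statistics, under approximate joint privacy. Both~\cite{CIL} and~\cite{Zhu} concern linear models only, and both rely on concentration of an empirical covariance matrix.

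The ingredients of our estimator are known outside mechanism design. Lemma~\ref{lem:sens} is the stability argument of Hardt, Recht and Singer~\cite{HRS}. Wu et al.~\cite{Wu} combined it with output perturbation~\cite{DMNS,CMS}, and our private estimator is a one-pass instance of their method; see also~\cite{FKT}. The recurrence in Lemma~\ref{lem:acc} is standard in stochastic approximation and is applied to GLMs in~\cite{JN}. The passage from stability to concentration follows~\cite{BE}. Discarding large covariates is a form of Mallows weighting, which is advocated for private regression in~\cite{ABL}. For private GLM rates without incentives, see~\cite{CWZ}. Our contribution is to see that these ideas, with a step size of order $(\log n)/n$ and a covariate cutoff independent of $n$, replace all of the statistical analysis in~\cite{QLW}.

\section{Preliminaries}

\noindent\textbf{Notations:} We write $\|\cdot\|$ for the Euclidean norm and $\Pi_s$ for the projection onto the ball of radius $s$ about the origin. The model is fixed as $n$ grows. Thus $O(\cdot)$ may depend on the link and on the constants in the assumptions, but not on $n,d,\eps,\alpha,\beta$ unless $d$ is declared fixed. The notation $\tO(\cdot)$ also hides powers of $\log n$.

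\subsection{Problem Setting}

The parameter $\theta^*$ is drawn from a known prior on $\Theta=\{\theta\in\R^d:\|\theta\|\le\tau_\theta\}$. Agent $i$ has a record $D_i=(x_i,y_i)\in\R^d\times\R$ and a cost coefficient $c_i\ge0$. Given $\theta^*$, the types $(D_i,c_i)$ are i.i.d., and the law of $x_i$ does not depend on $\theta^*$. The agent reports $\hat D_i=(x_i,\hat y_i)$, so only the response can be falsified. The analyst then publishes an estimate $\bar\theta$ and privately pays $\pi_i$ to agent $i$. As in~\cite{QLW}, the posterior $p(\theta\mid D_i)$ on $\Theta$ given one record is common knowledge.

We write $\E_*$ and $\Prob_*$ for expectation and probability given $\theta^*$. Statements about them are meant for every $\theta^*$ in the support of the prior. Both settings of~\cite{QLW} satisfy the following assumption.

\begin{assumption}\label{as:model}
We have $\E_*[y\mid x]=A'(\ip{x}{\theta^*})$ for a known link $A\in C^2(\R)$ with $A''>0$. There are known $\kappa,R>0$ such that $\E\ip{u}{x}^2\ge\kappa$ and $\E\ip{u}{x}^4\le R$ for all unit vectors $u$.
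\end{assumption}

\subsection{Differential Privacy}

\begin{definition}[Joint differential privacy~\cite{KPRU}]
A mechanism is $\eps$-JDP if, for every $i$ and every input, replacing the $i$-th record multiplies the probability of any event concerning $(\bar\theta,(\pi_j)_{j\ne i})$ by at most $e^\eps$.
\end{definition}

The $(\eps,\gamma)$-random JDP of~\cite{QLW} allows this to fail on a set of input pairs of probability $\gamma$. It follows from $\eps$-JDP for every $\gamma$.

\subsection{Utilities of Agents}

The utility of agent $i$ is $\pi_i-f_i$, where the privacy cost $f_i$ may depend on her report. We collect Assumptions~2--4 of~\cite{QLW} in one statement.

\begin{assumption}\label{as:cost}
In an $(\eps,\gamma)$-random JDP mechanism, $0\le f_i\le c_iF(\eps,\gamma)$, where $F$ is increasing in both arguments. Given $D_i$, the coefficient $c_i$ is independent of the other agents' types. For some $\lambda>0$ we have $\Prob(c_j>\tau\mid D_i)\le e^{-\lambda\tau}$ for all $j\neq i$, all $D_i$ and all $\tau\ge 0$.
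\end{assumption}

We abbreviate $F(\eps,0)$ to $F(\eps)$.

\subsection{Truthful Mechanisms}

\begin{definition}[Threshold equilibrium]
Under the strategy $\sigma_\tau$, an agent with $c_i\le\tau$ reports truthfully, and any other agent reports an arbitrary, possibly randomized, function of her type. It is an $\eta$-Bayesian Nash equilibrium if, when the others follow it, no agent with $c_i\le\tau$ can raise her expected utility given $(D_i,c_i)$ by more than $\eta$ through a false report.
\end{definition}

Nothing is required of agents above the threshold. This is also the convention in the proof of Theorem~2 of~\cite{QLW}.

\begin{definition}[Threshold~\cite{CIL,QLW}]\label{def:thr}
For $\alpha,\beta\in(0,1)$, let $\thr$ be the least $\tau\ge0$ such that
\[
\Prob\big(\#\{j:c_j>\tau\}>\alpha n\big)\le\beta
\qquad\text{and}\qquad
\Prob(c_j>\tau\mid D_i)\le\alpha\quad\text{for all } j\ne i\text{ and all }D_i .
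\]
\end{definition}

By Assumption~\ref{as:cost} and Markov's inequality, both conditions hold when $e^{-\lambda\tau}=\alpha\beta$. The probabilities are right-continuous in $\tau$, so the least value exists and
\begin{equation}\label{eq:thr}
\thr\le\lambda^{-1}\log\frac1{\alpha\beta}.
\end{equation}

\section{Sub-Gaussian Case for Generalized Linear Models}

Sections~\ref{sec:idea} and~\ref{sec:analysis} use only Assumptions~\ref{as:model} and~\ref{as:cost}. Sub-Gaussianity enters in Section~\ref{sec:models}.

\subsection{Main Idea}\label{sec:idea}

The estimator of~\cite{QLW}, which is motivated by~\cite{YLR}, moves each response into the range of $A'$, applies $(A')^{-1}$, and runs least squares. We first explain why it cannot be kept.

\begin{example}\label{ex:counter}
Take logistic regression with $y\in\{-1,1\}$ and $A'=\tanh$. Let $d=\tau_\theta=1$, let $x$ be uniform on $\{-1,1\}$, and let the prior be uniform on $[\frac14,\frac12]$. Let the costs be independent exponentials and let everyone report truthfully, as $\sigma_\tau$ permits. With the parameters of Corollary~2 of~\cite{QLW}, where $\frac14<\delta<\frac12$, the estimator before noise is
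\[
\operatorname{artanh}(1-2n^{-\delta})\cdot\frac1n\sum_{i=1}^n x_iy_i .
\]
The average tends to $\tanh\theta^*>0$, so the product tends to infinity. The noise has scale $\tO(n^{\delta-1/2})=o(1)$. After projection onto $\Theta$ the output is therefore $1$ with probability tending to one, and its squared error is then at least $\frac14$. This contradicts that corollary. The faulty step is in the proof of their Lemma~4, which applies a tail bound for $\sum_i a_ix_{ij}$ with fixed weights to weights $a_i$ that depend on $x_i$.
\end{example}

Instead we take one gradient step on the negative log-likelihood for each record. Put $r=\sqrt{2Rd/\kappa}$, choose a level $T>0$, and define
\[
\tx=x\,\mathbf 1_{\{\|x\|\le r\}},\qquad \ty=\max\{-T,\min\{y,T\}\},\qquad
g(\theta;x,y)=\big(A'(\ip{\tx}{\theta})-\ty\big)\,\tx .
\]
Dropping a record because of its covariate causes no bias, since the model is conditional on $x$. So the cutoff $r$ need not grow with $n$. For a list $D$ of $N$ records and a step size $h$, set
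\begin{equation}\label{eq:est}
\theta_0=0,\qquad \theta_j=\Pi_{\tau_\theta}\big(\theta_{j-1}-h\,g(\theta_{j-1};x_j,y_j)\big),\qquad \hat\theta(D)=\theta_N .
\end{equation}
The analyst runs this after collecting the reports, so there is only one round of communication.

No step increases the distance between two runs that read the same record, so the sensitivity is proportional to $h$ on every dataset. Accuracy needs curvature only in expectation, because each step reads a fresh record. A step size of order $(\log n)/n$ is large enough to forget the starting point. To fix the constants, let
\[
M_s=\max_{|t|\le s\tau_\theta}|A'(t)|,\qquad L_s=\max_{|t|\le s\tau_\theta}A''(t),\qquad m=\frac\kappa2\min_{|t|\le r\tau_\theta}A''(t),
\]
\[
G=r(M_r+T),\qquad h=\frac{3\log n}{mn},\qquad \Delta=2hG .
\]
Throughout we assume that $n$ is large enough for
\begin{equation}\label{eq:step}
n\ge3\qquad\text{and}\qquad hr^2L_r\le1 .
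\end{equation}

Payments use the rescaled Brier score $B(p,q)=a_1-a_2(p-2pq+q^2)$ with $a_1,a_2\ge0$. This score rewards predicting the mean of $p$. We therefore take the posterior mean after applying $A'$, whereas~\cite{QLW} take it before. The two agree for linear regression.

\begin{algorithm}[ht]
\caption{One-Pass Private GLM Mechanism, with parameters $\eps,T,\rho,a_1,a_2$}\label{mech}
Collect the reports. Let $\hat D^0$ be the first $\lfloor n/2\rfloor$ of them and $\hat D^1$ the rest\;
Draw independent $v_0,v_1\in\R^d$ with density proportional to $\exp(-\eps\|v\|/\Delta)$\;
Set $\bar\theta^b=\Pi_{\tau_\theta}(\hat\theta(\hat D^b)+v_b)$ for $b=0,1$, and publish $\bar\theta=(\bar\theta^0+\bar\theta^1)/2$\;
For agent $i$ in group $1-b$, put $z_i=\Pi_\rho(x_i)$ and pay $\pi_i=B(p_i,q_i)$, where
$p_i=A'(\ip{z_i}{\bar\theta^b})$ and $q_i=\E_{\theta\sim p(\theta\mid\hat D_i)}\big[A'(\ip{z_i}{\theta})\big]$\;
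\end{algorithm}

\subsection{Theoretical Analysis}\label{sec:analysis}

Let $\zeta=\sup_{\theta^*}\E_*\big[|y-\ty|\,\|\tx\|\big]$ be the bias from clipping the response, and put
\[
\Err_0=\frac{\tau_\theta}{\sqrt n}+\frac\zeta m+2\Delta\sqrt{n\log n},\qquad
\Err=\Err_0+\alpha n\Delta+\frac{2d\Delta}{\eps}.
\]
The three terms of $\Err$ account for estimation, lying and noise. Substituting for $\Delta$ gives
\begin{equation}\label{eq:E}
\Err^2=\tO\Big(\frac1n+\frac{\zeta^2}{m^2}+\frac{G^2}{m^2}\Big(\frac1n+\alpha^2+\frac{d^2}{n^2\eps^2}\Big)\Big).
\end{equation}

\begin{lemma}[Sensitivity]\label{lem:sens}
If $D$ and $D'$ are any two lists of the same length that differ in at most $k$ positions, then $\|\hat\theta(D)-\hat\theta(D')\|\le k\Delta$.
\end{lemma}

\begin{lemma}[Accuracy of the non-private estimator]\label{lem:acc}
Let $D$ consist of $N$ true records, where $n/3\le N\le n$, and let $Z=\|\hat\theta(D)-\theta^*\|$. Then $\E_*Z\le\Err_0$ and $\Prob_*(Z>\Err_0)\le n^{-2}$.
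\end{lemma}

The next five theorems are numbered as their counterparts in~\cite{QLW}.

\begin{theorem}[Privacy]\label{thm:priv}
Mechanism~\ref{mech} is $\eps$-JDP.
\end{theorem}

\begin{theorem}[Truthfulness]\label{thm:truth}
The strategy $\sigma_{\thr}$ is an $\eta$-Bayesian Nash equilibrium with
\[
\eta=a_2\rho^2L_\rho^2\,\Err^2+\thr F(\eps).
\]
\end{theorem}

\begin{theorem}[Accuracy]\label{thm:acc}
Under $\sigma_{\thr}$, with probability at least $1-\beta-2n^{-2}$ over $\theta^*$ and the types, the expectation of $\|\bar\theta-\theta^*\|^2$ over the noise is at most $\Err^2$.
\end{theorem}

\begin{theorem}[Individual rationality]\label{thm:ir}
Suppose that
\begin{equation}\label{eq:a1}
a_1\ge a_2(M_\rho+3M_\rho^2)+\thr F(\eps).
\end{equation}
Then, whatever the reports, all payments are non-negative and every agent with $c_i\le\thr$ has non-negative utility.
\end{theorem}

\begin{theorem}[Budget]\label{thm:budget}
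Whatever the reports, $\sum_i\pi_i\le n\big(a_1+a_2(M_\rho+M_\rho^2)\big)$.
\end{theorem}

\begin{remark}
As in~\cite{CIL,QLW}, the slack $\eta$ includes the whole privacy cost, so even a flat payment ($a_2=0$) meets this notion of equilibrium. We do not exploit that. Theorem~\ref{thm:truth} bounds the monetary gain from lying at every payment scale $a_2$.
\end{remark}

\subsection{Implementation for Specific Models}\label{sec:models}

The following hypotheses are contained in the model and Assumption~5 of~\cite{QLW}.

\begin{assumption}\label{as:subg}
Given $x$ and $\theta^*$, the response has density $\exp\{(yt-A(t))/\phi\}$ with respect to a fixed measure, where $t=\ip{x}{\theta^*}$ and $\phi>0$. This is a non-degenerate probability law for every real $t$. For all unit $u$ and real $s$ we have $\E e^{s\ip{u}{x}}\le e^{s^2\sigma^2/(2d)}$ and $\E\ip{u}{x}^2\ge\kappa$.
\end{assumption}

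\begin{corollary}[General link]\label{cor:glm}
Assumption~\ref{as:subg} implies Assumption~\ref{as:model} with $R=16\sigma^4/d^2$. With $T=\phi\log n$ and $n$ above a constant, Theorems~\ref{thm:priv}--\ref{thm:budget} hold with
\[
\Err^2=\tO\Big(\frac1n+\alpha^2+\frac{d^2}{n^2\eps^2}\Big).
\]
\end{corollary}

\begin{remark}
To recover Theorems~1--5 of~\cite{QLW}, take $\rho=C\sigma\sqrt{\log n}$, their bound on the covariates. Then $L_\rho$ and $M_\rho$ are exactly their $\kappa_{A,2}$ and $M_A$, and $F(\eps)\le F(2\eps,\gamma)$ for every $\gamma$. Their bounds have the form of ours, with $\Err^2$ replaced by
\[
\tO\Big(\frac{\lambda_n^2}{n}+\alpha^2\kappa_{A,1}^2nd+\frac{\kappa_{A,1}^2d^3}{n\eps^2}\Big).
\]
Their $\lambda_n$ is at least of order $A''(0)^{-1/2}$ by its definition. Their $\kappa_{A,1}$ is a tuning quantity, the bound on the transformed responses, and it tends to infinity in each of their applications. Our bound is at most theirs term by term whenever $\kappa_{A,1}=\Omega(1)$. Some lower bound on $\kappa_{A,1}$ must be understood, since $\kappa_{A,1}=0$ would promise consistency however small $\eps$ is.

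We used the exponential family form in place of their fourth moment bound on $y$. Section~\ref{sec:heavy} treats responses of which only the conditional mean and the fourth moment are controlled.
\end{remark}

We next take the parameters of Corollaries~1--3 of~\cite{QLW}. The last two columns give the squared error up to logarithmic factors.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lcccccc}
\hline
Model & $A(t)$ & $\delta$ & $\eps$ & $a_2$ & Stated in~\cite{QLW} & Here\\
\hline
Linear & $t^2/2$ & $(\frac14,\frac13)$ & $n^{-\delta}$ & $O(n^{-4\delta})$ & $n^{-\delta}$ & $n^{-1}$\\
Logistic & $\log(e^t+e^{-t})$ & $(\frac14,\frac12)$ & $n^{-\delta}$ & $O(n^{-4\delta})$ & $n^{-1+2\delta}$ & $n^{-1}$\\
Poisson & $e^t$ & $(\frac14,\frac13)$ & $n^{-3\delta}$ & $O(n^{-6\delta})$ & $n^{-1+3\delta}$ & $n^{-2+6\delta}$\\
\hline
\end{tabular}
\end{center}

\begin{corollary}[Linear, logistic and Poisson regression]\label{cor:models}
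In Corollary~\ref{cor:glm}, fix $d$ and $c>0$, and let $F(\eps,\gamma)=(1+\gamma)\eps^4$. Choose $A,\delta,\eps,a_2$ from a row of the table. Let $\alpha=\Theta(n^{-3\delta})$, $\beta=\Theta(n^{-c})$, $\rho=C\sigma\sqrt{\log n}$, and take equality in~\eqref{eq:a1}. Then Mechanism~\ref{mech} is $\eps$-JDP, $\sigma_{\thr}$ is an $\tO(n^{-4\delta})$-Bayesian Nash equilibrium, and the budget is $\tO(n^{1-4\delta})$. With probability $1-O(n^{-c}+n^{-2})$:
\begin{itemize}
\item a $1-O(n^{-3\delta})$ fraction of the agents are truthful and have non-negative utility;
\item the mean squared error is $\tO(\cdot)$ of the entry in the last column.
\end{itemize}
\end{corollary}

Since $4\delta>1$, these are the five properties listed in the abstract.

\section{Heavy-tailed Case}\label{sec:heavy}

We now drop Assumption~\ref{as:subg}. The second part of~\cite{QLW} concerns the case $A(t)=t^2/2$ of the following assumption.

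\begin{assumption}\label{as:heavy}
Assumption~\ref{as:model} holds, and $\E_*y^4\le R_2$ for a constant $R_2$.
\end{assumption}

\begin{corollary}[Heavy tails]\label{cor:heavy}
Under Assumption~\ref{as:heavy}, let $T=n^{1/8}$. For linear regression with $n/\log n\ge12Rd/\kappa^2$, Theorems~\ref{thm:priv}--\ref{thm:budget} hold with $L_\rho=1$, $M_\rho=\rho\tau_\theta$ and
\[
\Err^2=\tO\big(d^2n^{-3/4}+\alpha^2d^2n^{1/4}+d^4n^{-7/4}\eps^{-2}\big).
\]
For fixed $d$ and large $n$, they hold with this bound on $\Err^2$ for every link $A$.
\end{corollary}

\begin{remark}
To recover Theorems~6--10 of~\cite{QLW}, take $\rho=(dn/\log n)^{1/4}$, their bound on the shrunken covariates. Since $R\ge\kappa^2$, we have $d\le n$. For $\eps\le1$ our error is therefore
\[
\tO\big(\alpha^2d^{3/2}n^{7/4}+d^{7/2}n^{-1/4}\eps^{-2}\big),
\]
which is the bound of their Theorem~8. (Their proof has a third term $d^2n^{-1/2}$, which is absorbed in this range. With it restored, the comparison holds for all $\eps$.) As $\rho^2\le\sqrt{dn}$, our Theorems~\ref{thm:priv}, \ref{thm:truth}, \ref{thm:ir} and~\ref{thm:budget} give their Theorems~6, 7, 9 and~10, the last with equality in~\eqref{eq:a1}.
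\end{remark}

\begin{corollary}\label{cor:heavy2}
In Corollary~\ref{cor:heavy}, fix $d$, $c>0$ and $\delta\in(\frac19,\frac18)$, and let $F(\eps,\gamma)=(1+\gamma)\eps^9$. Let $\eps=n^{-\delta}$, $\alpha=\Theta(n^{-1+\delta})$, $\beta=\Theta(n^{-c})$, $a_2=n^{-1/2-9\delta}$, and take equality in~\eqref{eq:a1}. Use $\rho=(dn/\log n)^{1/4}$ for linear regression and $\rho=r$ for any other link. Then Mechanism~\ref{mech} is $\eps$-JDP, $\sigma_{\thr}$ is an $\tO(n^{-9\delta})$-Bayesian Nash equilibrium, and the budget is $\tO(n^{1-9\delta})$. With probability $1-O(n^{-c}+n^{-2})$:
\begin{itemize}
\item a $1-O(n^{-1+\delta})$ fraction of the agents are truthful and have non-negative utility;
\item the mean squared error is $\tO(n^{-3/4})$.
\end{itemize}
\end{corollary}

Corollary~4 of~\cite{QLW} is the linear case, with the larger error $\tO(n^{-1/4+2\delta})$.

\appendix

\section{Supporting Facts}

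We use three textbook facts.
\begin{enumerate}
\item Projection onto a closed ball does not increase distances.
\item In polar coordinates, $\|v_b\|$ has the Gamma density proportional to $s^{d-1}e^{-\eps s/\Delta}$. Hence $\E\|v_b\|^2=d(d+1)\Delta^2/\eps^2\le(2d\Delta/\eps)^2$.
\item (Bounded differences~\cite{McD}.) Let $Z$ be a function of $N$ independent variables that changes by at most $\Delta$ when any one of them is changed. Then $\Prob(Z>\E Z+s)\le\exp(-2s^2/(N\Delta^2))$ for all $s>0$.
\end{enumerate}

\section{Omitted Proofs}

\begin{proof}[\bf Proof of Lemma~\ref{lem:sens}]
Fix a record and write $g(\theta)=g(\theta;x,y)$. For $\theta,\theta'\in\Theta$, the mean value theorem gives $s\in[0,L_r]$ with
\[
(\theta-hg(\theta))-(\theta'-hg(\theta'))=(I-hs\,\tx\tx^T)(\theta-\theta').
\]
By~\eqref{eq:step}, this symmetric matrix has its eigenvalues in $[0,1]$. So the distance between the two runs of~\eqref{eq:est} does not grow at a position where the records agree. At any other position it grows by at most $2hG=\Delta$, because $\|g\|\le G$ on $\Theta$ for every record.
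\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:acc}]
\textbf{Step 1: curvature in expectation.} For a unit vector $u$, Cauchy--Schwarz gives
\[
\E\big[\ip{u}{x}^2\mathbf 1_{\{\|x\|>r\}}\big]\le\frac1{r^2}\sum_{l=1}^d\E\big[\ip{u}{x}^2[x]_l^2\big]\le\frac{dR}{r^2}=\frac\kappa2 ,
\]
where $[x]_l$ is the $l$-th coordinate. Thus $\E\ip{u}{\tx}^2\ge\kappa/2$. In particular $\kappa/2\le r^2$, so $hm\le1$ by~\eqref{eq:step}.

Since $\tx$ is a function of $x$ equal to either $x$ or $0$, we have $\E_*[y\tx]=\E_*[A'(\ip{\tx}{\theta^*})\tx]$. For fixed $\theta\in\Theta$ and $e=\theta-\theta^*$, the mean value theorem now yields
\begin{align*}
\E_*\ip{g(\theta;x,y)}{e}
&=\E_*\big[\big(A'(\ip{\tx}{\theta})-A'(\ip{\tx}{\theta^*})\big)\ip{\tx}{e}\big]+\E_*\big[(y-\ty)\ip{\tx}{e}\big]\\
&\ge m\|e\|^2-\zeta\|e\|\ \ge\ \frac m2\|e\|^2-\frac{\zeta^2}{2m}.
\end{align*}

\noindent\textbf{Step 2: the recurrence.} Let $w_j=\E_*\|\theta_j-\theta^*\|^2$. Given $\theta^*$, the $j$-th record is independent of $\theta_{j-1}$. We drop the projection in~\eqref{eq:est}, expand the square and apply Step~1 to get
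\[
w_j\le(1-hm)\,w_{j-1}+\frac{h\zeta^2}{m}+h^2G^2 .
\]
Now $w_0\le\tau_\theta^2$, $hmN\ge\log n$ and $hG^2/m=n\Delta^2/(12\log n)$. Summing the geometric series gives
\[
w_N\le\exp(-hmN)\,\tau_\theta^2+\frac{\zeta^2}{m^2}+\frac{hG^2}{m}\le\frac{\tau_\theta^2}{n}+\frac{\zeta^2}{m^2}+n\Delta^2 .
\]
Hence $\E_*Z\le\sqrt{w_N}\le\Err_0-\Delta\sqrt{n\log n}$. By Lemma~\ref{lem:sens}, Fact~3 applies to $Z$, and $s=\Delta\sqrt{n\log n}$ gives the tail bound.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:priv}]
By Lemma~\ref{lem:sens}, replacing record $i$ moves one of the two vectors $\hat\theta(\hat D^b)$ by at most $\Delta$ and leaves the other unchanged. By the triangle inequality, the joint density of the two noisy vectors changes by a factor of at most $e^\eps$ at every point. The output $(\bar\theta,(\pi_j)_{j\ne i})$ is a function of these vectors and of the records other than $i$, so the same factor bounds the probability of every event concerning it. (This is the billboard argument of~\cite{Hsu}.)
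\end{proof}

For the next two proofs, let $D^b$ be the true records of group $b$, and let $K_b$ count its agents with $c_j>\thr$. Each group has at least $n/3$ members. When group $b$ follows $\sigma_{\thr}$, Lemma~\ref{lem:sens} and Fact~1 give
\begin{equation}\label{eq:split}
\|\bar\theta^b-\theta^*\|\le\|\hat\theta(D^b)-\theta^*\|+K_b\Delta+\|v_b\| .
\end{equation}

\begin{proof}[\bf Proof of Theorem~\ref{thm:truth}]
Let agent $i$ be in group $1-b$ with $c_i\le\thr$. Her report does not affect $p_i$, and by Assumption~\ref{as:cost} we have $\bar p:=\E[p_i\mid D_i,c_i]=\E[p_i\mid D_i]$. Since $B$ is affine in $p$, a report that produces $q_i=q$ earns
\[
B(\bar p,q)=B(\bar p,\bar p)-a_2(\bar p-q)^2
\]
in expectation. The truthful report produces $q^*=\E[A'(\ip{z_i}{\theta^*})\mid D_i]$. So a lie gains at most $a_2(\bar p-q^*)^2$ in payment, and
\[
|\bar p-q^*|\le\rho L_\rho\,\E\big[\|\bar\theta^b-\theta^*\|\bigm|D_i\big]\le\rho L_\rho\,\Err .
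\]
For the last inequality, take conditional expectations in~\eqref{eq:split}. The first term contributes at most $\Err_0$ by Lemma~\ref{lem:acc}, because $D^b$ is independent of $D_i$ given $\theta^*$. The second contributes at most $\alpha n\Delta$ by Definition~\ref{def:thr}, and the third at most $2d\Delta/\eps$ by Fact~2. Finally, a lie saves at most $\thr F(\eps)$ in privacy cost, by Theorem~\ref{thm:priv} and Assumption~\ref{as:cost}.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:acc}]
By Definition~\ref{def:thr} and Lemma~\ref{lem:acc}, with probability at least $1-\beta-2n^{-2}$ we have $K_0+K_1\le\alpha n$ and $\|\hat\theta(D^b)-\theta^*\|\le\Err_0$ for both $b$. On this event,~\eqref{eq:split} and Fact~2 show that each $\bar\theta^b-\theta^*$ has $L^2$ norm at most $\Err$ over the noise. The same then holds for their average.
\end{proof}

\begin{proof}[\bf Proof of Theorems~\ref{thm:ir} and~\ref{thm:budget}]
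We always have $|p_i|,|q_i|\le M_\rho$. Therefore
\[
a_1-a_2(M_\rho+3M_\rho^2)\le\pi_i\le B(p_i,p_i)\le a_1+a_2(M_\rho+M_\rho^2).
\]
Under~\eqref{eq:a1} the left side is at least $\thr F(\eps)$, which covers $f_i$ when $c_i\le\thr$. Summing the right side over $i$ bounds the budget.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:glm}]
In an exponential family $A$ is smooth, the mean is $A'(t)$, and the variance is $\phi A''(t)$, which is positive by non-degeneracy. Integrating the Chernoff bound $\Prob(|\ip{u}{x}|>s)\le2e^{-ds^2/(2\sigma^2)}$ gives $\E\ip{u}{x}^4\le16\sigma^4/d^2$. So Assumption~\ref{as:model} holds and $r^2\le32\sigma^4/\kappa$. Hence $r$, $M_r$, $L_r$ and $1/m$ are $O(1)$, condition~\eqref{eq:step} holds for $n$ above a constant, and $G=O(\log n)$.

If $\|x\|\le r$, then $t=\ip{x}{\theta^*}$ is bounded, and the form of the density gives
\[
\E_*[e^{\pm y/\phi}\mid x]=e^{(A(t\pm1)-A(t))/\phi}=O(1).
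\]
Since $|y-\ty|\le\phi\,e^{(|y|-T)/\phi}=\phi\,e^{|y|/\phi}/n$, we get $\zeta=O(1/n)$. Now apply~\eqref{eq:E}.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:heavy}]
Since $|y-\ty|\le y^4/T^3$, we have $\zeta\le rR_2n^{-3/8}$. For linear regression, $L_r=1$, $m=\kappa/2$ and $M_r=r\tau_\theta$. So~\eqref{eq:step} is the stated condition on $n$, and $r=O(\sqrt d)$ gives $\zeta^2=O(dn^{-3/4})$ and $G=O(dn^{1/8})$. For a general link and fixed $d$, the numbers $r,m,M_r,L_r$ are positive constants, so~\eqref{eq:step} holds for large $n$ and the same estimates apply. In both cases~\eqref{eq:E} gives the claim.
\end{proof}

\begin{proof}[\bf Proof of Corollaries~\ref{cor:models} and~\ref{cor:heavy2}]
In every case $\alpha^2=O(1/n)$. Also $(n\eps)^{-2}\le1/n$, except in the Poisson row, where $(n\eps)^{-2}=n^{-2+6\delta}\ge 1/n$. Corollaries~\ref{cor:glm} and~\ref{cor:heavy} then give the stated errors, and in particular $\Err=o(1)$.

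Put $k=4$ for Corollary~\ref{cor:models} and $k=9$ for Corollary~\ref{cor:heavy2}. By~\eqref{eq:thr}, $\thr F(\eps)=\tO(n^{-k\delta})$. Let $W=M_\rho+M_\rho^2+\rho^2L_\rho^2$. In the linear and logistic rows $W=\tO(1)$. In the Poisson row $M_\rho=L_\rho=e^{\rho\tau_\theta}$, so $W=n^{o(1)}$. In Corollary~\ref{cor:heavy2}, $W=O(\sqrt n)$. Thus $a_2W=\tO(n^{-k\delta})$ in every case.

Theorems~\ref{thm:truth} and~\ref{thm:budget} now give $\eta=\tO(n^{-k\delta})$ and a budget of $\tO(n^{1-k\delta})$. Privacy is Theorem~\ref{thm:priv}. With probability at least $1-\beta$, all but at most $\alpha n$ agents have $c_i\le\thr$. These agents are truthful, and Theorem~\ref{thm:ir} applies to them.
\end{proof}

\end{document}
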